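# Existence, Uniqueness and Multiplicity of Equilibria in a Time-Inconsistent Dividend Problem with a Running Minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dividend payments from a Brownian surplus with positive drift when discounting is non-exponential and the marginal reward depends on the running minimum. Suppose that the discount function is a mixture of exponentials whose rates are positive and have a finite second moment. Suppose also that the reward is positive, nonincreasing, continuous and piecewise $C^1$. We prove that exactly one stationary barrier law is an equilibrium. No smallness condition is needed, and competing barriers need only be Borel and locally bounded. The proof rests on a comparison principle across discount rates. We then show that stationarity cannot be dropped. For suitable parameters, the pseudo-exponential example of Dai, Guan, Liang and Luo has a continuum of equilibria with different value functions. Their barriers are Lipschitz, periodic in calendar time and dependent on cumulative dividends, although the model involves neither variable.

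## 1 Introduction

In the classical dividend problem for a Brownian surplus, it is optimal to pay out all wealth above a constant barrier; see Jeanblanc-Picqué and Shiryaev (1995). Ferrari and Rodosthenous (2025) weight each payment by an exponential function of the lowest wealth recorded so far. Under exponential discounting, they show that the optimal barrier is a decreasing function of this running minimum.

Under non-exponential discounting one looks instead for an equilibrium between successive managers. Zhao, Wei and Wang (2014) do so for bounded dividend rates, and Liang, Luo and Yuan (2024) formulate equilibria for singular controls. A standard class of discount functions consists of the mixtures of exponentials of Ebert, Wei and Zhou (2020). For a constant reward and a compactly supported mixture, Cao, Guan, Liang and Luo (2026) obtain a unique barrier equilibrium. Existence is not automatic in singular control: Bodnariu, Lindensjö and Rodosthenous (2025) give an inventory problem in which no reflecting threshold is an equilibrium.

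Dai, Guan, Liang and Luo (2026), abbreviated DGLL below, combine non-exponential discounting with the running minimum. Their example has two discount rates and the reward $e^{-q(m\wedge\bar m)}$, and leads to a differential-algebraic system. They construct an equilibrium when $\bar m$ lies in a local existence interval of this system and the weight of the lower rate is below an explicit bound (their Proposition 4). They leave two questions open:

- Does an equilibrium exist for all parameters, as their computations suggest (their Remark 8)? The obstacles are that the system could become singular and that the variational inequality could fail.
- Is the equilibrium unique (their Remark 7)?

We answer both questions. The paper makes three contributions.

First, we prove global existence (Theorem 2) for every mixture of exponentials and every nonincreasing reward that satisfy Assumption 1. This covers all parameters of the DGLL example, including $\bar m=\infty$. It also covers hyperbolic and generalized hyperbolic discounting, where the system is infinite-dimensional. The main tool is Proposition 3, which says that at the barrier the running minimum shifts value toward the patient components of the mixture, in the sense of stochastic order. This one inequality removes both obstacles.

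Second, the same inequality gives uniqueness among stationary barrier laws, that is, those whose barrier depends only on the running minimum. We assume neither continuity of the barrier nor smooth fit.

Third, uniqueness fails in the class of laws that DGLL admit, already in their own example (Theorem 3). For suitable parameters we construct a continuum of equilibria whose barriers oscillate in calendar time. Multiplicity is known in other time-inconsistent problems; see Karp (2007) and Nutz and Zhang (2020). Here it occurs although the stationary equilibrium is unique.

Section 2 sets up the model. Section 3 gives a verification theorem and necessary conditions. Section 4 treats stationary equilibria, Section 5 constructs the periodic ones, and Section 6 concludes. Section 7 solves the reflection problems.

## 2 Model Setting

Let $B$ be a standard Brownian motion with its augmented filtration, and let $\mu>0$. After rescaling wealth, the volatility is $\sqrt2$. The state space is
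$$\mathcal Q=\{(x,m,y,t):x\ge m\ge0,\ y\ge0,\ t\ge0\}.$$
From a state in $\mathcal Q$, wealth and its running minimum are
$$X_r=x+\mu(r-t)+\sqrt2(B_r-B_t)-(D_r-y),\qquad M_r=m\wedge\inf_{t\le s\le r}X_s .$$
All processes and integrals are stopped at the bankruptcy time $\tau=\inf\{r\ge t:X_r\le0\}$. A control $D$ is *admissible* if it is adapted, nondecreasing and càdlàg, with $D_{t-}=y$ and $\Delta D_r\le X_{r-}$.

Following Ferrari and Rodosthenous (2025), for a function $g$ of the state we put
$$\int g\diamond dD=\int g\,dD^c+\sum_r\int_0^{\Delta D_r}g\big(X_{r-}-s,\,M_{r-}\wedge(X_{r-}-s),\,D_{r-}+s,\,r\big)\,ds .$$
The payoff is
$$J(x,m,y,t;D)=\mathbb E\int_{[t,\tau]}\beta(r-t)\,c(M_r)\diamond dD_r .$$

**Assumption 1.**

(a) $\beta(t)=\int e^{-\delta t}\nu(d\delta)$, where $\nu$ is a probability measure on $(0,\infty)$ with $\int\delta^2\nu(d\delta)<\infty$.

(b) $c:[0,\infty)\to(0,\infty)$ is nonincreasing, continuous and piecewise $C^1$.

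We write $\langle f\rangle=\int f_\delta\,\nu(d\delta)$ and often omit the index $\delta$. The payoff with $e^{-\delta t}$ in place of $\beta(t)$ is called the *$\delta$-payoff*.

**Definition 1.** A *barrier* is a Borel function $b(m,y,t)$ that is bounded when $m$ is bounded. It is *admissible* if from every state there is a unique admissible control, depending measurably on that state, such that up to bankruptcy
$$X_r\le b(M_r,D_r,r)\vee M_r,\qquad \int 1_{\{x<b\}}\diamond dD=0 .$$
It is *stationary* if it depends on $m$ only. Barriers with the same width $w=(b-m)^+$ define the same law.

**Definition 2.** Let $b$ be admissible and let $\hat D$ be the control it generates. For an admissible control $L$, let $D^\varepsilon$ follow $L$ on $[t,t+\varepsilon)$ and the law of $b$ afterwards. We call $b$ an *equilibrium* if, for every state and every $L$,
$$\limsup_{\varepsilon\downarrow0}\varepsilon^{-1}\big[J(x,m,y,t;D^\varepsilon)-J(x,m,y,t;\hat D)\big]\le0 .$$

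**Remark 1.** Definition 3 of DGLL tests only controls with $L_{(t+\varepsilon)-}-L_t=O(\varepsilon)$. Our existence proofs allow every $L$, while our uniqueness proof uses only controls that are constant after time $t$. The results therefore hold under either convention.

**Proposition 1.** *A bounded Lipschitz barrier is admissible in each of the following cases.*

*(a) It is stationary, nonincreasing and piecewise $C^1$, and for some $m^*>0$ it equals $m^*$ on $[m^*,\infty)$.*

*(b) It satisfies $|b_y|\le1/2$, and there is $m_1<\inf b$ such that $b$ does not depend on $m$ for $m\ge m_1$.*

*Proof.* See Section 7. ∎

For these barriers, Definition 1 is the Skorokhod problem of DGLL with waiting region $\{x<b\}$. The slope in $m$ need not be less than one in absolute value.

## 3 The Extended HJB Equation System

Put $\Lambda_\delta=\partial_t+\partial_{xx}+\mu\partial_x-\delta$. The following version of the verification argument of DGLL is adapted to mixtures of exponentials.

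**Theorem 1 (Verification Theorem).** *Let $b$ be a bounded, Lipschitz, admissible barrier. For $\nu$-a.e. $\delta$ let $V^\delta:\mathcal Q\to\mathbb R$, and put $u^\delta=V_x^\delta-V_y^\delta$. Assume the following.*

*(1) $V^\delta$ is locally Lipschitz, and locally $|V^\delta_m|\le C(x-m)$. The derivatives $V^\delta_x,V^\delta_y,V^\delta_t$ are continuous, $V^\delta_x$ is locally Lipschitz in $x$, and $V^\delta_{xx}$ is continuous off $\{x=b\}$.*

*(2) $|V^\delta|+|V_x^\delta|+|u^\delta|+|\Lambda_\delta V^\delta|\le C(1+\delta)(1+x)$, with $C$ independent of $\delta$.*

*(3) $V^\delta(0,0,y,t)=0$, and*
$$\Lambda_\delta V^\delta=0\ \text{ on }\{x<b\},\qquad u^\delta=c\ \text{ on }\{x\ge b\},\tag{3.1}$$
$$\langle u\rangle\ge c\ \text{ on }\{x<b\},\qquad \langle\Lambda V\rangle\le0\ \text{ on }\{x>b\}.\tag{3.2}$$

*Then $b$ is an equilibrium with value function $\langle V\rangle$.*

*Proof.* **Step 1.** We claim that for every admissible control and every $T\ge t$,
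$$V^\delta(x,m,y,t)=\mathbb E\Big[e^{-\delta(T-t)}V^\delta(X_T,M_T,D_T,T)+\int_{[t,T]}e^{-\delta(r-t)}\big(u^\delta\diamond dD-\Lambda_\delta V^\delta\,dr\big)\Big].\tag{3.3}$$
The set $\mathcal Q$ is a convex cone, so we may mollify $V^\delta$ by averaging over small translations in $\mathcal Q$. Apply Itô's formula to the mollified function, after localization.

The minimum moves only on $\{x=m\}$, including along the path of a jump. There the $m$-derivative of the mollified function tends to zero uniformly, so its contribution vanishes in the limit.

The process $X-b(M,D,\cdot)$ is $\sqrt2B$ plus a process of finite variation. By the occupation formula it spends zero time at $0$. The remaining terms therefore converge by dominated convergence, and Condition (2) removes the localization.

**Step 2.** Under $\hat D$ the wealth is bounded. Use Eq. (3.1) in Eq. (3.3) and let $T\to\infty$. This shows that $V^\delta$ is the $\delta$-payoff of the law.

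**Step 3.** By Step 2 and Eq. (3.3) with $T\uparrow t+\varepsilon$,
$$J(D^\varepsilon)-J(\hat D)=\mathbb E\int_{[t,t+\varepsilon)}\Big(\big\langle e^{-\delta(r-t)}(c-u)\big\rangle\diamond dL+\big\langle e^{-\delta(r-t)}\Lambda V\big\rangle\,dr\Big).$$
Without the exponentials both integrands are nonpositive. Removing the exponentials changes them by at most $C(r-t)(1+x)$, which vanishes at $r=t$. The difference is thus at most
$$C\varepsilon\,\mathbb E\Big[\big(1+\sup_{[t,t+\varepsilon]}X\big)\big(\varepsilon+L_{t+\varepsilon}-L_t\big)\Big].$$
Both $X$ and $L-y$ are dominated by the maximum of the uncontrolled wealth. By right-continuity of $L$, the bound is $o(\varepsilon)$. ∎

We next introduce the scale functions. For $\delta\ge0$ and $\theta=\sqrt{\mu^2/4+\delta}$, let
$$S(x)=e^{-\mu x/2}\frac{\sinh\theta x}{\theta},\quad Z=1+\delta\int_0^xS,\quad \kappa=\frac{S'}{S},\quad h=\frac{\delta S}{S'},\quad \phi=\frac{e^{-\mu x}}{S'} .$$
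Then $\Lambda_\delta S=\Lambda_\delta Z=0$, $Z=S'+\mu S$, and
$$S''/S'=h-\mu,\qquad \phi'=-h\phi,\qquad h'=\delta\phi/S'=\delta+\mu h-h^2 .\tag{3.4}$$
The addition formula $e^{-\mu s}S(w-s)=S(w)S'(s)-S'(w)S(s)$ and its $w$-derivative give, for $0\le r\le w$,
$$h(w)-h(r)=\frac{\delta\phi(r)S(w-r)}{S'(w)},\qquad \frac{\phi(w)}{\phi(r)}=Z(w-r)-h(w)S(w-r).\tag{3.5}$$

The functions $S$ and $\kappa=\theta\coth\theta x-\mu/2$ increase with $\delta$. So does $h$, by the Riccati equation in Eq. (3.4). Hence $S(r)/S(w)$ and $\phi(w)/\phi(r)$ decrease with $\delta$ when $r\le w$. Also $\phi\le1$, and on bounded intervals $1/S'+S/S'\le C$ and $h+h'\le C\delta$, with $C$ independent of $\delta$.

Given a locally bounded Borel width $w(m)\ge0$, define $v_\delta$ by
$$v'=\frac{c}{S'(w)}-h(w)\,v,\qquad v(0)=0 .\tag{3.6}$$
With $w=w(m)$ and $s=(x-m)\wedge w$, put
$$V^\delta(x,m)=v(m)\frac{\phi(w)}{\phi(w-s)}+c(m)\frac{S(s)}{S'(w)}+c(m)(x-m-s),\tag{3.7}$$
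$$\Phi(r,m)=\langle\delta\phi(r)v(m)\rangle+c(m)\big(\langle h(r)\rangle-\mu\big).\tag{3.8}$$
For bounded $m$, the preceding bounds give $0\le V^\delta\le C(1+x)$ and $|V_x^\delta|\le C(1+\delta)$. Moreover,
$$\Phi(w(m),m)=\langle\delta V^\delta(m+w,m)\rangle-\mu c(m).\tag{3.9}$$

**Proposition 2.** *Let $b$ be a stationary admissible barrier with width $w$. Its $\delta$-payoff is given by Eq. (3.7). If $b$ is an equilibrium, then for every $m\ge0$,*
$$\Phi(w(m),m)\ge0,\quad\text{with equality if }w(m)>0.\tag{3.10}$$

*Proof.* We use the monotone class argument familiar from Azéma–Yor martingales (Azéma and Yor, 1979). For a function $k$ let
$$H(x,m)=Z(x-m)\int_0^mk+S(x-m)\,k(m).$$
If $k$ is smooth, then $\Lambda_\delta H=0$ and $H_m=0$ on the diagonal. So Eq. (3.3) holds for $H$ under $\hat D$. The wealth is bounded, and both sides are linear in $k$ and continuous under bounded pointwise convergence. The identity therefore holds for every locally bounded Borel $k$.

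Take for $k$ the right side of Eq. (3.6). By Eq. (3.5), $H=V^\delta$ on $\{x-m\le w\}$. From such a state, $\diamond\,d\hat D$ charges only $\{x-m=w\}$, where $H_x=c$. Letting $T\to\infty$ proves Eq. (3.7) there. From other states the law first pays $x-m-w$, which gives the last term of Eq. (3.7).

Now let $b$ be an equilibrium. At $x>m+w$, paying nothing on $[t,t+\varepsilon)$ gains $\varepsilon(\mu c-\langle\delta V^\delta(x,m)\rangle)+o(\varepsilon)$, by Dynkin's formula. Letting $x\downarrow m+w$ and using Eq. (3.9) gives $\Phi(w,m)\ge0$.

Suppose $w>0$. Paying $\ell<x-m$ and then waiting yields $c\ell+\langle V(x-\ell,m)\rangle$ in the limit $\varepsilon\downarrow0$. Hence $\langle V_x\rangle\ge c$ on $(m,m+w)$, with equality at $m+w$. The left derivative $\langle V_{xx}\rangle$ at that point is thus nonpositive. By Eq. (3.9) it equals $\Phi(w,m)$. ∎

## 4 Stationary Equilibria

The function $\langle h(r)\rangle$ increases strictly from $0$ to $\langle\theta\rangle+\mu/2>\mu$. Define $b^*$ by $\langle h(b^*)\rangle=\mu$. This is the equilibrium barrier for a constant reward. Put
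$$U(x)=\frac{S(x)}{S'(b^*)},\qquad e(r)=h(b^*)-h(r)=\delta\phi(r)U(b^*-r),\qquad 0\le r\le b^* .$$
Then $\langle e(r)\rangle=\mu-\langle h(r)\rangle$, and so
$$\Phi(r,m)=\big\langle\delta\phi(r)\,[v(m)-c(m)U(b^*-r)]\big\rangle .\tag{4.1}$$

**Theorem 2.** *Under Assumption 1, exactly one stationary barrier law is an equilibrium. Its barrier $b$ can be taken continuous and piecewise $C^1$, with $b(0)=b^*$. There is $m^*\in(0,b^*]$ such that $b(m)>m$ on $[0,m^*)$ and $b=m^*$ on $[m^*,\infty)$. At the points of $(0,m^*)$ where $c$ is differentiable,*
$$0\le-b'(m)\le\frac{e^{\mu b^*}-1}{\mu}\cdot\frac{-c'(m)}{c(m)},\tag{4.2}$$
*and $b'(m)<0$ whenever $c'(m)<0$.*

### 4.1 A Comparison Principle across Discount Rates

Let
$$\gamma_\delta(m)=\delta\phi(w)\,[v(m)-c(m)U(b^*-w)],\qquad w=w(m),$$
so that $\Phi(w(m),m)=\langle\gamma(m)\rangle$. By Eq. (3.7), $\gamma_\delta/\delta=V^\delta(m+w,m)-c(m)U(b^*)$. This is the gain of the component $\delta$ at the barrier, relative to the problem with the constant reward $c(m)$.

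**Proposition 3.** *Let $\nu$ have finite support. Let $w:[0,m_1]\to(0,b^*]$ be continuous, with $w(0)=b^*$ and $m+w(m)$ nonincreasing. Suppose that $\Phi(w(m),m)=0$ on $[0,m_1]$. Then, for all $m\le m_1$,*
$$\langle\gamma(m)f\rangle\le0\quad\text{for every nondecreasing function }f\text{ of }\delta .\tag{4.3}$$

*Proof.* We have $\gamma(0)=0$ and $\langle\gamma\rangle=0$. Split the support of $\nu$ into a nonempty lower part $I_-$ and a nonempty upper part $I_+$. It suffices to show that $\int_{I_-}\gamma\,d\nu\ge0$ for $m>0$ and every such split.

Let $E_r$ denote the average over $I_-$ with weights proportional to $e_\delta(r)\nu(\{\delta\})$. Define
$$\eta_\delta(r,m)=\frac{v_\delta(m)}{U_\delta(b^*-r)},\qquad \bar\eta(r,m)=E_r\,\eta(r,m),\qquad \Delta_\alpha=\eta_\alpha-\bar\eta\quad(\alpha\in I_+).$$
These functions are $C^1$ for $r<b^*$. We consider them on $\mathcal R=\{0<m\le m_1,\ 0\le r\le w(m)\}$, where $b^*-r\ge m$.

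Since $\gamma=e(w)(\eta(w,m)-c)$, the number $c(m)$ is the $e(w)\nu$-weighted average of $\eta(w,m)$ over all rates. Therefore
$$c(m)-\bar\eta(w,m)\le\max_{\alpha\in I_+}\Delta_\alpha(w,m)^+ .\tag{4.4}$$
We will prove that $\Delta_\alpha\le0$ on $\mathcal R$. Then $c\le\bar\eta(w,m)$, which is the required inequality.

**Step 1. Monotonicity in the rate.** Fix $m>0$ and $r<w=w(m)$, and let $s=w-r$. Put
$$\lambda=\frac{\phi(w)}{\phi(r)},\qquad \pi=\frac{e(w)}{e(r)},\qquad K=\frac{h(w)}{1-\lambda}.$$
By Eq. (3.4),
$$\pi=\exp\Big(-\int_r^w[h(x)+\kappa(b^*-x)]\,dx\Big),\qquad \frac1K=\int_r^we^{-\mu(w-x)}\frac{S(x)}{S(w)}\,dx .$$
Thus $\pi\in(0,1)$ decreases with $\delta$, and $K$ increases with $\delta$. Eq. (3.5) and $Z\ge1$ give
$$\frac1{S(s)}\le K,\qquad \frac{1-\pi}{S(s)}=\frac1{S'(w)U(b^*-r)} .\tag{4.5}$$

**Step 2. A differential inequality.** We omit the argument $m$. Since $\pi\eta(w)=\lambda\eta(r)$, Eqs. (3.6) and (4.5) yield
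$$\partial_m\eta(r)=c\,\frac{1-\pi}{S(s)}-K\,[\eta(r)-\pi\eta(w)],\tag{4.6}$$
and the bracket is nonnegative.

Fix $\alpha\in I_+$. For $\delta\in I_-$, replacing $S_\delta(s)$ and $K_\delta$ by $S_\alpha(s)$ and $K_\alpha$ decreases the right side of Eq. (4.6). Let $\bar\pi=E_r\pi\in[\pi_\alpha,1)$, and note that $E_r[\pi\eta(w)]=\bar\pi\,\bar\eta(w)$. Averaging over $I_-$ gives
$$\partial_m\bar\eta(r)\ge c\,\frac{1-\bar\pi}{S_\alpha(s)}-K_\alpha[\bar\eta(r)-\bar\pi\bar\eta(w)].$$
Subtract this from Eq. (4.6) at $\alpha$, and use $1/S_\alpha(s)\le K_\alpha$. We obtain
$$\partial_m\Delta_\alpha(r)\le K_\alpha\big[-\Delta_\alpha(r)+\pi_\alpha\Delta_\alpha(w)+(\bar\pi-\pi_\alpha)(c-\bar\eta(w))\big].\tag{4.7}$$

**Step 3. The maximum principle.** As $m\downarrow0$ we have $v_\delta(m)\sim c(0)m/S'_\delta(b^*)$. Also $1/S_\delta(z)=1/z+O(1)$ on $(0,b^*]$. Hence, uniformly in $r\le w(m)$,
$$\eta_\delta(r,m)=\frac{c(0)\,m}{b^*-r}+o(1).$$
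The leading term is independent of $\delta$, so $\Delta_\alpha\to0$ uniformly.

Suppose that $\mathcal M=\sup_{I_+\times\mathcal R}\Delta>0$. The supremum is then attained at some $(\alpha,r_0,m)$ with $m>0$. At this $m$, Eqs. (4.4) and (4.7) give
$$\partial_m\Delta_\alpha(r)\le K_\alpha\,[\bar\pi\mathcal M-\Delta_\alpha(r)]\qquad\text{for all }r<w .\tag{4.8}$$

If $r_0<w$, then $\partial_m\Delta_\alpha(r_0)<0$. For small $\varepsilon$, the point $(r_0,m-\varepsilon)$ lies in $\mathcal R$ and has a larger value, a contradiction.

If $r_0=w$, let $r\uparrow w$ in Eq. (4.8). Since $sK_\alpha\to1$, we obtain
$$(\partial_m-\partial_r)\Delta_\alpha(w,m)\le-\mathcal M\,E_w[h(w)+\kappa(b^*-w)]<0 .$$
The point $(w+\varepsilon,m-\varepsilon)$ thus has a larger value. It lies in $\mathcal R$ because $m+w(m)$ is nonincreasing. This is again a contradiction. ∎

### 4.2 Proof of Theorem 2

**Part I. Finitely many rates.** We solve Eq. (3.6) together with $\Phi(w(m),m)=0$. At $m=0$ the root is $b^*$, and $\Phi_r=c(0)\langle h'(b^*)\rangle>0$. The implicit function theorem expresses $w$ locally as a smooth function of $(v,c)$, so the system has a local solution.

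Let $[0,m^*)$ be the maximal interval on which it continues with $w>0$ and $\Phi_r(w,m)>0$. At $r=w(m)$, Eqs. (3.4) and (3.6) give
$$\Phi_r=\langle\delta\phi(w)v'\rangle,\qquad \Phi_m=\Phi_r-c'\,\big(\mu-\langle h(w)\rangle\big).$$
Since $v\ge0$, the equation $\Phi=0$ forces $w\le b^*$. Hence $b=m+w$ satisfies
$$b'=\frac{c'\,\langle e(w)\rangle}{\Phi_r(w,m)}\le0 .\tag{4.9}$$
In particular $m^*\le b^*$, and Proposition 3 applies. Differentiate Eq. (4.1) and use Eq. (4.3) with $f=h(w)$:
$$\Phi_r(w,m)=-\langle\gamma h(w)\rangle+c\langle\delta\phi(w)U'(b^*-w)\rangle\ge c\langle\delta\phi(w)U'(b^*-w)\rangle .\tag{4.10}$$
The right side is bounded away from zero. Both $w$ and $v$ have limits at $m^*$, so maximality forces $w(m^*)=0$.

For $m>0$, the right side of Eq. (4.10) equals $c\langle e(w)\kappa(b^*-w)\rangle$. Since $\kappa_\delta(b^*-w)\ge\kappa_0(b^*)=\mu/(e^{\mu b^*}-1)$, Eq. (4.9) gives Eq. (4.2).

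**Part II. General mixtures.** Choose finitely supported $\nu_n\to\nu$ weakly, with bounded second moments. Then $b_n^*\to b^*$. Extend the widths $w_n$ of Part I by zero. They are uniformly Lipschitz by Eq. (4.2), and $w_n'\le-1$ while $w_n>0$. Along a subsequence, $w_n\to w$ uniformly, and $m_n^*$ converges to the first zero $m^*>0$ of $w$.

The corresponding solutions of Eq. (3.6) converge uniformly for bounded $\delta$. The functions $\gamma$ are continuous in $\delta$ and uniformly $O(\delta)$. Thus on $[0,m^*]$ the limit satisfies $\Phi(w,m)=0$, and it satisfies Eq. (4.3) for bounded continuous $f$. By truncation, Eq. (4.3) holds for every continuous nondecreasing $f\ge0$ such that $\gamma f$ is integrable. Every $f$ that we use satisfies $\gamma f=O(1+\delta^2)$.

In particular, Eq. (4.10) holds for the limit. By the implicit function theorem $w$ is piecewise $C^1$, and Eqs. (4.9) and (4.2) follow as before. Since $\langle e(w)\rangle>0$ for $m>0$, $c'<0$ implies $b'<0$.

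**Part III. Existence.** Put $b=m+w$ on $[0,m^*]$ and $b=m^*$ beyond. This barrier is admissible by Proposition 1(a). Define $V^\delta$ by Eq. (3.7). Then $V^\delta_x$ is locally Lipschitz and
$$V^\delta(x,m)=\int_0^xV_x^\delta(l,m\wedge l)\,dl .$$
Conditions (1) and (2) of Theorem 1 and Eq. (3.1) follow. It remains to check Eq. (3.2).

For $m<m^*$ and $0<r\le w$,
$$V^\delta(b-r,m)=c\,U(b^*-r)+\frac{\gamma}{\delta\phi(r)} .$$
Indeed, as functions of $x=b-r$, both sides are annihilated by $\Lambda_\delta$, equal $v$ at $x=m$, and have derivative $c$ at $x=b$. Differentiate, and use Eq. (4.3) and then Jensen's inequality:
$$\langle V_x(b-r,m)\rangle=c\langle U'(b^*-r)\rangle-e^{\mu r}\langle\gamma S(r)\rangle\ge c\exp\int_{b^*-r}^{b^*}\big(\mu-\langle h\rangle\big)>c .\tag{4.11}$$

On $\{x>b\}$, Eq. (3.9) gives
$$\langle\Lambda V\rangle=-\Phi(w,m)-c\langle\delta\rangle(x-m-w).$$
For $m\le m^*$ we have $\Phi(w,m)=0$. For $m\ge m^*$ we have $w=0$ and $v'=c$, so $v/c$ increases and
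$$\Phi(r,m)/c(m)\ge\Phi(r,m^*)/c(m^*)\qquad(r\ge0).\tag{4.12}$$
In particular $\Phi(0,m)\ge0$. Hence $\langle\Lambda V\rangle\le0$ in both cases, and $b$ is an equilibrium.

**Part IV. Uniqueness.** For $m\le m^*$ and $0\le r\le b^*$, Eq. (4.1) can be written as
$$\Phi(r,m)=\Big\langle\gamma\,\frac{\phi(r)}{\phi(w)}\Big\rangle+c\,\big\langle\delta\phi(r)[U(b^*-w)-U(b^*-r)]\big\rangle .$$
The ratio $\phi(r)/\phi(w)$ increases with $\delta$ if $r<w$ and decreases if $r>w$. By Eq. (4.3), the first term is nonpositive for $r<w$ and nonnegative for $r>w$. Together with Eq. (4.12), this gives for each $m_2$ a constant $k>0$ such that, for all $m\le m_2$,
$$\Phi(r,m)\le-k(w-r)\ \text{ if }0\le r<w,\qquad \Phi(r,m)\ge k(r-w)\ \text{ if }w<r\le b^* .\tag{4.13}$$

Let $\tilde w,\tilde v,\tilde\Phi$ belong to another stationary equilibrium. Since $\tilde\Phi(r,m)>0$ for $r>b^*$, Eq. (3.10) gives $\tilde w\le b^*$. It also gives $\tilde\Phi(\tilde w,m)=0$ if $\tilde w>w$, and $\tilde\Phi(\tilde w,m)\ge0$ in all cases. By Eq. (4.13),
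$$k|\tilde w-w|(m)\le|\Phi(\tilde w,m)-\tilde\Phi(\tilde w,m)|\le\langle\delta\,|v-\tilde v|(m)\rangle .$$
On $[0,b^*]$, the functions $1/S'$ and $h$ are Lipschitz with constant $C(1+\delta)$. As $h\ge0$, Eq. (3.6) yields
$$|v_\delta-\tilde v_\delta|(m)\le C(1+\delta)\int_0^m|w-\tilde w| .$$
Since $\langle\delta^2\rangle<\infty$, Gronwall's inequality gives $\tilde w=w$ everywhere. ∎

## 5 A Specific Example with Periodic Equilibria

We now take the example of DGLL:
$$\beta(t)=\rho e^{-\delta_1t}+(1-\rho)e^{-\delta_2t},\qquad c(m)=e^{-q(m\wedge\bar m)} .\tag{5.1}$$

**Theorem 3.** *For every $\mu>0$ and $\rho\in(0,1)$ there are $0<\delta_1<\delta_2$, $q>0$ and $\bar m\in(0,\infty)$ for which problem (5.1) has a continuum of equilibria with pairwise different value functions. Their barriers $b(m,y,t)$ are bounded, Lipschitz, and periodic and nonconstant in $t$.*

After rescaling space and time, we take $\mu=1$. We write $j$ for the index $\delta_j$, and put $\bar\delta=\langle\delta\rangle$.

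### 5.1 A Mode of the Linearized Problem

Let $\hat V^j$ be the $\delta_j$-payoffs of the stationary equilibrium. Suppose that $w_0=w(\bar m)>0$, and let $b_0=\bar m+w_0$. By smooth fit we may define
$$G=\frac{\rho\,\hat V^1_{xx}(b_0-,\bar m)}{c(\bar m)}=-\frac{(1-\rho)\,\hat V^2_{xx}(b_0-,\bar m)}{c(\bar m)} .$$
For $\operatorname{Re}d\ge0$ and $\theta=\sqrt{1/4+d}$, put
$$\kappa(d)=\theta\coth(\theta w_0)-\tfrac12,\qquad R(d)=\frac{\theta^2}{\sinh^2(\theta w_0)},\qquad f(d,\xi)=\kappa(d)-\frac{R(d)}{\kappa(d)+\xi}.$$
The partial fraction expansion of $\coth$ shows that $\operatorname{Re}\kappa(d)\ge\kappa(\operatorname{Re}d)>0$.

A perturbation of the barrier proportional to $e^{-\xi y-i\omega t}$ will preserve smooth fit to first order when the following function vanishes:
$$\chi(\omega,\xi)=\bar\delta+G\,[f(\delta_2+i\omega,\xi)-f(\delta_1+i\omega,\xi)].$$

**Proposition 4.** *For every $\rho\in(0,1)$, the other parameters can be chosen so that $w_0>0$, $G>0$, and $\chi(\omega,\xi)=0$ for some $\omega>0$ and some $\xi$ with $\operatorname{Re}\xi>0$.*

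*Proof.* **Step 1. A limiting equation.** Consider $1+\partial_df(i\omega,\xi)=0$. With $z=\kappa+\xi$, and with dots denoting $d$-derivatives, it reads
$$(1+\dot\kappa)z^2-\dot Rz+R\dot\kappa=0 .$$
Take $\epsilon=e^{-w_0/2}$ and $\omega=\sqrt{w_0}\,\epsilon$. As $w_0\to\infty$, we have $\theta=\frac12+i\omega+O(\omega^2)$, and therefore
$$\kappa=i\omega+O(\omega^2),\quad\dot\kappa=1+O(\omega),\quad R=\epsilon^2\big(1-2i\omega w_0+O(\omega)\big),\quad\dot R=O(\omega^2).$$
One root is $z=\frac{i\epsilon}{\sqrt2}(1-i\omega w_0)+O(\omega^2)$. For this root,
$$\operatorname{Re}\xi=\omega^2\big(\sqrt{w_0/2}+O(1)\big).$$
Fix $w_0$ so large that this is positive.

Suppose that, with this $w_0$, we can let $\delta_2\to0$, $\delta_1/\delta_2\to0$ and $G\to1-\rho$. Then $\chi(\omega,\cdot)/((1-\rho)\delta_2)$ tends to $1+\partial_df(i\omega,\cdot)$, locally uniformly in the right half-plane. Hurwitz's theorem then proves the proposition.

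**Step 2. Choice of parameters.** Let $\delta_1<\delta_2$ be such that $b^*>w_0$. Solve the stationary system for $c=e^{-qm}$, and let $\bar m$ be the level at which $w=w_0$. The system is solved forward in $m$, so truncating $c$ at $\bar m$ changes nothing on $[0,\bar m]$. By Eq. (3.7),
$$\frac{G}{1-\rho}=1-h_2(w_0)-\frac{\delta_2\phi_2(w_0)v_2(\bar m)}{c(\bar m)} .\tag{5.2}$$
The equation $\Phi=0$ gives $c\ge\rho\delta_1\phi_1v_1$, and $\phi_2\le\phi_1$. So the last fraction in Eq. (5.2) lies between $0$ and $\delta_2v_2/(\rho\delta_1v_1)$.

Let $q\to\infty$. Eq. (3.6) gives $v_j\le C/q$, and so $\Phi=0$ gives $e^{-qm}\langle e(w(m))\rangle\le C/q$. It follows that $q\bar m\to\infty$ and that $w(l/q)\to b^*$ for each $l\ge0$. By dominated convergence,
$$q\,v_j(\bar m)\,e^{\int_0^{\bar m}h_j(w)}=\int_0^{q\bar m}\frac{e^{-l}}{S_j'(w(l/q))}\,e^{\int_0^{l/q}h_j(w)}\,dl\ \longrightarrow\ \frac1{S_j'(b^*)} .$$
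Since $h_2\ge h_1$, we conclude that
$$\limsup_{q\to\infty}\frac{\delta_2v_2(\bar m)}{\delta_1v_1(\bar m)}\le\frac{h_2(b^*)\,S_1(b^*)}{h_1(b^*)\,S_2(b^*)} .\tag{5.3}$$

Take $\delta_2$ so small that $(1-\rho)h_2(\infty)<1$, and let $\delta_1\to0$. Because $\langle h(b^*)\rangle=1$, the number $h_1(b^*)$ stays bounded away from zero. This forces $b^*\to\infty$, and the right side of Eq. (5.3) tends to zero. Finally, $h_2(w_0)\to0$ as $\delta_2\to0$. Choosing first $\delta_2$, then $\delta_1$, then $q$ gives the limits required in Step 1. ∎

**Remark 2.** For a constant reward, $G=\rho(h_1(b^*)-1)<0$. The sign of $G$ used above is thus produced by the running minimum.

### 5.2 Proof of Theorem 3

Take the parameters of Proposition 4, and multiply $c$ by a constant so that $c(\bar m)=1$. We keep the stationary barrier for $m\le\bar m$. Above $\bar m$ we move it, as $m$ increases, in a direction that preserves smooth fit exactly.

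**Step 1. Function spaces.** The function $\chi(\cdot,\infty)$ is real-analytic and positive at $0$, and the zero in Proposition 4 persists under small changes of $\omega$. We may therefore assume that $\chi(n\omega,\infty)\ne0$ for all $n\in\mathbb Z$. With $\kappa_{j,n}=\kappa(\delta_j+in\omega)$, factor
$$\chi(n\omega,z)=\chi(n\omega,\infty)\,\frac{(z-\xi_{1,n})(z-\xi_{2,n})}{(z+\kappa_{1,n})(z+\kappa_{2,n})}.\tag{5.4}$$
Choose $\zeta\in(0,\operatorname{Re}\xi)$ different from all the numbers $\operatorname{Re}\xi_{j,n}$.

Let $\mathcal Y$ be the space of $a\in C^3[0,\infty)$ with finite norm $\max_{l\le3}\sup_ye^{\zeta y}|a^{(l)}(y)|$. Put $N_n=(1+|n|)^{1/2}$. For $k\ge0$ and $s\in[0,1]$, let $\mathcal A_k^s$ be the space of real functions
$$a(y,t)=\sum_na_n(y)e^{-in\omega t},\qquad \|a\|_{k,s}=\sum_nN_n^ke^{s|n|}\|a_n\|_{\mathcal Y}<\infty .$$
Let $\mathcal C_k^s$ be the analogous space of functions of $(z,y,t)$, with coefficients in $C([0,w_0];\mathcal Y)$. Multiplication is continuous in these spaces, and
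$$\|a\|_{k+1,s'}\le C(s-s')^{-1/2}\|a\|_{k,s}\qquad(s'<s).\tag{5.5}$$
All constants in Steps 2 and 3 are independent of $s$, so we omit it there.

**Step 2. A linear boundary problem.** For $m$ near $\bar m$, $b-b_0$ small in $\mathcal A_3$, and $a\in\mathcal A_2$, consider
$$\Lambda_jp=0\ \ (m<x<b),\qquad p_x+p_y+p=0\ \ (x=m),\qquad p=a\ \ (x=b).\tag{5.6}$$
We show that it has a unique solution, and we study $\mathcal N_ja:=p_x|_{x=b}$.

First let $(m,b)=(\bar m,b_0)$ and $z=x-m$. Define
$$\mathcal E_k=\{p\in\mathcal C_{k+2}:\ p_z\in\mathcal C_{k+1},\ p_{zz}\in\mathcal C_k,\ p_z+p_y+p=0\text{ at }z=0\}.$$
We claim that $p\mapsto(\Lambda_jp,\,p|_{z=w_0})$ is an isomorphism from $\mathcal E_k$ onto $\mathcal C_k\times\mathcal A_{k+2}$.

For the $n$-th mode, the equation is $p_{zz}+p_z-dp=g$ with $d=\delta_j+in\omega$. Both $\operatorname{Re}\theta$ and $|\theta|$ are of order $N_n$. By the explicit Green function, the solution $p^0$ with $p^0(0)=0$ and $p^0(w_0)=a$ satisfies
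$$N_n^2\|p^0\|+N_n\|p^0_z\|+\|p^0_{zz}\|\le C(\|g\|+N_n^2\|a\|).$$
Every solution with the same value at $w_0$ has the form $p^0+\alpha(y)e^{-z}S_d(w_0-z)/S_d(w_0)$. The condition at $z=0$ becomes
$$(\kappa(d)-\partial_y)\alpha=p^0_z(0).$$
Since $\operatorname{Re}\kappa(d)\ge N_n/C$, this has a unique solution in $\mathcal Y$, and $\|\alpha\|\le C\|p_z^0\|/N_n$. The claim follows. Taking $g=0$ shows that $\mathcal N_j$ acts on the $n$-th mode as $f(d,-\partial_y)$.

For general $(m,b)$, substitute $x=m+z+(b-m-w_0)z^2/w_0^2$. The condition at $z=0$ is unchanged. Since $b_t\in\mathcal A_1$, the operator $\Lambda_j$ changes by an operator of small norm from $\mathcal E_k$ to $\mathcal C_k$, for $k=0,1$. A Neumann series solves Eq. (5.6) in $\mathcal E_0$, so $\mathcal N_j:\mathcal A_2\to\mathcal A_1$ is bounded.

The solutions $p^1,p^2$ with the same datum $a$ satisfy $\Lambda_1(p^2-p^1)=(\delta_2-\delta_1)p^2\in\mathcal C_1$, and $p^2-p^1=0$ at $x=b$. Hence $p^2-p^1\in\mathcal E_1$, and
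$$\mathcal N_2-\mathcal N_1:\mathcal A_2\to\mathcal A_2\quad\text{is bounded}.$$
By the Neumann series, these operators are Lipschitz functions of $(m,b)$.

**Step 3. A direction that preserves smooth fit.** For $F-G$ small in $\mathcal A_2$, define a bounded operator on $\mathcal A_2$ by
$$\mathcal Ta=\bar\delta\,a+(\mathcal N_2-\mathcal N_1)(Fa).$$
Let $\mathcal T_0$ be its value at $(m,b,F)=(\bar m,b_0,G)$. On the $n$-th mode, $\mathcal T_0$ is $\chi(n\omega,-\partial_y)$, which tends in norm to $\bar\delta$ times the identity as $|n|\to\infty$.

For each $n$, this operator has a bounded right inverse on $\mathcal Y$, by Eq. (5.4). Indeed, $\partial_y+\xi_{j,n}$ has a right inverse that gains one derivative: integrate from $0$ if $\operatorname{Re}\xi_{j,n}>\zeta$, and from $\infty$ otherwise. Taking real parts, we obtain a bounded right inverse $\mathcal B$ of $\mathcal T_0$.

For a complex number $A$ with $0<|A|\le1$, put
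$$a_0=\operatorname{Re}\big(Ae^{-\xi y-i\omega t}\big),\qquad \psi(m,b,F)=a_0-\mathcal B(\mathcal T\mathcal B)^{-1}\mathcal Ta_0 .$$
Near $(\bar m,b_0,G)$, the map $\psi$ is well defined and Lipschitz into $\mathcal A_2$, and $\mathcal T\psi=0$. Since $\chi(\omega,\xi)=0$, we have $\mathcal T_0a_0=0$, and hence $\psi(\bar m,b_0,G)=a_0$.

**Step 4. Evolution in $m$.** Consider
$$b_m=\psi,\qquad F_m=\big(\rho\delta_1+(b_t-1)F\big)\psi-\mathcal N_1(F\psi),\qquad(b,F)|_{m=\bar m}=(b_0,G).\tag{5.7}$$
As a function of $(b-b_0,F-G)$, the right side is bounded and Lipschitz from a fixed ball of $\mathcal A_3^s\times\mathcal A_2^s$ into $\mathcal A_2^s\times\mathcal A_1^s$.

As in the abstract Cauchy–Kovalevskaya theorem (Nirenberg, 1972), we let $s$ shrink with $m$. Measure the unknown at level $m$ with $s=1-(m-\bar m)$, and take the supremum over $m\in[\bar m,m_1]$. By Eq. (5.5), the Picard map has size and Lipschitz constant at most
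$$C\sup_{m\le m_1}\int_{\bar m}^m(m-l)^{-1/2}dl=2C\sqrt{m_1-\bar m}.$$
For $m_1$ close to $\bar m$, it is a contraction of the ball. So Eq. (5.7) has a solution on $[\bar m,m_1]$. The functions $b-b_0$ and $F-G$ are $C^1$ in $m$ with values in every $\mathcal A_k^{1/2}$.

Put $F_1=F/\rho$ and $F_2=-F/(1-\rho)$. Because $\mathcal T\psi=0$, for both $j=1,2$ we have
$$\partial_mF_j=\big(\delta_j+(b_t-1)F_j\big)b_m-\mathcal N_j(F_jb_m).\tag{5.8}$$

**Step 5. The marginal values.** For $m\in[\bar m,m_1]$, solve the Cauchy problem
$$\Lambda_ju^j=0,\qquad u^j=1\ \text{ and }\ u^j_x=F_j\ \text{ on }x=b .$$
In the variable $z=x-b$ it reads
$$\partial_z(u,u_z)=\big(u_z,\ \delta_ju-u_t+(b_t-1)u_z\big).$$
With constants adjoined to the spaces, the operator on the right maps $\mathcal A_2\times\mathcal A_1$ into $\mathcal A_1\times\mathcal A_0$. By Eq. (5.5), its $n$-th power has norm at most $(C\sqrt n)^n$ from $s=1/2$ to $s=1/4$. Its exponential series therefore converges for every $z$.

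The resulting $u^j$ is smooth in $(x,t)$, $C^3$ in $y$ and $C^1$ in $m$. All the corresponding mixed derivatives are continuous, and bounded for bounded $x$. At $m=\bar m$, $u^j=\hat V_x^j$ on $[\bar m,b_0]$.

On $x=b$, the equation gives $u^j_{xx}=\delta_j+(b_t-1)F_j$. Differentiating the Cauchy data in $m$ and using Eq. (5.8), we find
$$u^j_m=-F_jb_m,\qquad u^j_{mx}=-\mathcal N_j(F_jb_m)\qquad\text{on }x=b .$$
These are the Cauchy data of the solution $p$ of Eq. (5.6) with $a=-F_jb_m$. Extend $u_m^j-p$ by zero to $x>b$. The extension is annihilated by $\Lambda_j$, so it is analytic in $x$ and vanishes identically. Hence
$$u^j_{mx}+u^j_{my}+u^j_m=0\qquad\text{at }x=m .\tag{5.9}$$

On $x=b$ we have $\langle u\rangle=1$, $\langle u_x\rangle=0$ and $\langle u_{xx}\rangle=\bar\delta>0$. At $m=\bar m$, Eq. (4.11) gives $\langle u\rangle>1$ on $[\bar m,b_0)$. After decreasing $m_1$, the uniform derivative bounds therefore give
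$$\langle u\rangle>1\ \text{ for }m\le x<b,\qquad |b_y|\le\tfrac12,\qquad\inf b>m_1 .\tag{5.10}$$

**Step 6. Verification.** Redefine $u^j=1$ for $x>b$. For $m<\bar m$, use the stationary barrier and $u^j=\hat V_x^j$. For $m>m_1$, use the functions at level $m_1$. The barrier is admissible by Proposition 1(b). Define
$$V^j(x,m,y,t)=\int_0^xu^j\big(x-s,\ m\wedge(x-s),\ y+s,\ t\big)\,ds .$$
Then $V_x^j-V_y^j=u^j$ and $|V_m^j|\le C(x-m)$. Moreover $V^j=\hat V^j$ for $m\le\bar m$, and $V^j$ does not depend on $m$ for $m\ge m_1$. It remains to consider $m\in[\bar m,m_1]$.

Let $x<b$. The path of integration stays in the waiting region, and there $(\partial_x-\partial_y)\Lambda_jV^j=\Lambda_ju^j=0$. On the diagonal, $V_m^j$ vanishes together with its $y$- and $t$-derivatives. By Eq. (5.9),
$$\partial_m\Lambda_jV^j=V^j_{mxx}+V^j_{mx}=u^j_{mx}+u^j_{my}+u^j_m=0\qquad\text{at }x=m .$$
So $\Lambda_jV^j$ is constant along the path of integration down to the level $\bar m$, where it is zero. This proves Eq. (3.1).

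Let $x>b$, and let $\ell>0$ solve $x-\ell=b(m,y+\ell,t)$. Then $V^j=\ell+V^j(x-\ell,m,y+\ell,t)$. Since $u^j=1$ at the landing point, $V_x^j$, $V_y^j$ and $V_t^j$ equal their values at that point. Differentiating once more gives
$$\Lambda_jV^j=-\delta_j\ell-\ell_xF_j(m,y+\ell,t),\qquad\text{hence}\qquad\langle\Lambda V\rangle=-\bar\delta\ell<0 .$$
Together with Eq. (5.10), this proves Eq. (3.2). The same formulas give Conditions (1) and (2) of Theorem 1. Thus $b$ is an equilibrium.

Finally, $b_m(\bar m+,y,t)=a_0(y,t)$. The barrier is therefore nonconstant in $t$, and different values of $A$ give different barriers. The value function determines the waiting region as $\{\langle V_x-V_y\rangle>c\}$, so the value functions differ as well. ∎

**Remark 3.** The parameters come from a limiting argument, with small discount rates and large $q$. We do not claim that periodic equilibria exist for all parameters.

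## 6 Conclusion

Under Assumption 1, the Brownian dividend problem with a running minimum has exactly one stationary barrier equilibrium, and its barrier is nonincreasing in the minimum. This confirms the existence that DGLL observed numerically and extends it to general mixtures and rewards. When barriers may also depend on calendar time and cumulative dividends, uniqueness fails for some parameters.

We have not treated waiting regions that are not of barrier type, rewards that increase with the minimum, or state-dependent coefficients. It also remains open for which parameters the stationary equilibrium is the only one.

## 7 Some Auxiliary Proofs

### 7.1 Proof of Proposition 1

**Step 1. Away from the corner.** Consider case (b), or case (a) with $m<m^*$. In the latter case put $m_1=m$. The initial payment is determined, because $x-s-b(m,y+s,t)$ is strictly decreasing in $s$. Later jumps are impossible, since they would pass through $\{x<b\}$.

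Let $Y$ be the uncontrolled wealth. While $M\wedge m_1$ is constant, Skorokhod's lemma determines $D$. It is the larger of its starting value and the running maximum of the solution $\eta_r$ of
$$\eta_r+b(M\wedge m_1,\eta_r,r)=Y_r+y .$$
Use this formula until $X$ reaches $M\wedge m_1$. Then keep $D$ constant until $X$ reaches the barrier, and repeat. Each cycle requires $Y$ to rise by a fixed positive amount, so only finitely many cycles occur in bounded time. This gives a unique solution, which is adapted and measurable in the initial state.

In case (a) with $m\ge m^*$, the wealth must jump to $m^*$ at once, because $X=M$ cannot hold on a time interval. It remains to treat the initial state $(m^*,m^*)$.

**Step 2. A pathwise estimate.** We adapt the round-trip method of Chaumont and Doney (1999); see also Wang (2026). Take $t=y=0$, extend $b$ by $b(0)$ to negative levels, and ignore bankruptcy. From $(m^*,m^*-\epsilon)$, the problem reads
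$$D_r=\sup_{s\le r}\big(Y_s-b(M_s)\big)^+,\qquad M_r=(m^*-\epsilon)\wedge\inf_{s\le r}(Y_s-D_s).\tag{7.1}$$
Let $(D,M)$ be the solution for some $\epsilon>0$, and let $(D',M')$ be any solution for some $\epsilon'\in[0,\epsilon]$. Put
$$A_r=\epsilon\vee\sup_{s\le r}(M'_s-M_s),\qquad A'_r=\sup_{s\le r}(D_s-D'_s).$$
Suppose that $b$ is $P$-Lipschitz, with $P\ge1$, on the levels visited. Since $b$ is nonincreasing, Eq. (7.1) gives successively
$$D'-D\le PA,\qquad M-M'\le PA,\qquad A'\le P^2A,\qquad A\le\epsilon\vee A' .$$
Moreover, $A$ is constant while $M$ is constant, and $A'$ is constant while $D$ is constant. Hence $A=\epsilon$ until $X$ first reaches the barrier. Each passage of $X$ from the barrier to the diagonal then multiplies the bound on $A$ by at most $P^2$.

**Step 3. Counting passages.** By excursion theory and the strong Markov property, the levels of $M$ below $m^*-\epsilon$ at which the barrier is reached form a Poisson process with intensity $dm/S_0(w(m))$.

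Let $p=-b'(m^*-)$. Then $S_0(w(m))\sim(1+p)(m^*-m)$ as $m\uparrow m^*$. For fixed $\epsilon_0>0$, the number $N$ of passages before $M$ reaches $m^*-\epsilon_0$ therefore satisfies
$$N/\log(1/\epsilon)\to1/(1+p)\quad\text{in probability}.$$
Since $2\log(1\vee p)<1+p$, we can choose $P>1\vee p$ with $2\log P<1+p$. Choose $\epsilon_0$ so that $b$ is $P$-Lipschitz on $[m^*-2\epsilon_0,m^*]$. Then $\epsilon P^{2N}\to0$ in probability. With probability tending to one, Step 2 thus keeps $M'$ above $m^*-2\epsilon_0$ until $M$ reaches $m^*-\epsilon_0$, so this $P$ applies up to that time.

Each later passage requires $Y$ to rise by at least $\epsilon_0$. Their number before a time $T$ is bounded by a finite random variable that does not depend on $\epsilon$. For these passages we use the global Lipschitz constant of $b$. Therefore
$$\sup_{r\le T}\big(|D_r-D_r'|+|M_r-M_r'|\big)\to0$$
in probability as $\epsilon\downarrow0$, uniformly in $\epsilon'\le\epsilon$. The solutions with $\epsilon>0$ converge to an adapted solution of Eq. (7.1) with $\epsilon=0$, and every such solution equals this limit. ∎
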